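# Robustness at All Lengths Forces Forgetting in Bounded, Time-Invariant Deep Selective SSMs on Connected Input Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective State Space Models (SSMs) such as Mamba decide, token by token, what to remember. Their use on long streams also calls for robustness guarantees that do not deteriorate with length. Existing guarantees are sufficient conditions on the gates, leaving open whether another gate or a deeper network could be robust and still remember indefinitely. This paper proves a converse. We consider any finite stack of input-dependent affine recurrences with continuous gates and readout, bounded states, and a compact connected input set. If the stack is time-invariant, meaning that it ignores leading padding, then uniform continuity in the supremum norm over all lengths is *equivalent* to fading memory. Quantitatively, for state dimensions $n_1,\dots,n_L$ and $K=\prod_\ell(n_\ell+1)$, non-fading memory of size $\mu$ lets arbitrarily small perturbations of suitable long inputs move the output by at least $\mu/(6K)$. The order $1/K$ is optimal. Among continuous, bounded stacks with inputs in $[0,1]$, the least residual sensitivity of a latching alarm is exactly $1/(K-1)$, and the optimal all-length error for the running maximum is exactly $1/(2K)$.

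## 1. Introduction

Recurrent sequence models process unbounded streams with a fixed amount of state. This makes them natural candidates for monitoring and control, where two requirements arise together. An important event should be remembered however long ago it occurred, and small input errors should cause small output errors however long they persist.

Selective SSMs address the first requirement. Mamba (Gu & Dao, 2024) lets the input choose the transition matrix, so that the state can be nearly frozen or quickly overwritten. Gates that close exactly, negative eigenvalues, and dense transitions make it possible to retain information and track automata at every length (Sarrof et al., 2024; Grazzi et al., 2025).

Cao et al. (2026) address the second requirement by treating a selective layer as a linear parameter-varying (LPV) system. For the Mamba scan they give a bounded-input bounded-output (BIBO) certificate and a sensitivity bound that grows linearly with length. Under a common quadratic Lyapunov function the dependence on length disappears, but the layer then forgets exponentially. They leave multi-layer compositions open.

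It is unclear whether this forgetting is a defect of the certificate or a property of the architecture. Recurrence itself poses no obstacle: the running maximum $h_{t+1}=\max(h_t,u_t)$ never forgets and is $1$-Lipschitz at every length. Nor can the matter be settled one layer at a time, since later layers might ignore or repair a sensitive hidden state. Can a deep selective SSM have both properties? If not, how close can width and depth bring it?

This paper answers both questions for continuous stacks with bounded states on compact connected input sets. The idea is that a stack has only finitely many irreversible responses to a disturbance of slowly increasing amplitude. Permanent memory must be written in these few steps, and an arbitrarily small change of amplitude triggers each one. There are three main results:

- **Robustness Equals Forgetting**: A time-invariant stack is robust uniformly in length if and only if it has fading memory. The transition matrices, nonlinearities, and finite depth are arbitrary.

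- **An Exact Width–Depth Law**: For such a stack, the unavoidable sensitivity is at least the retained memory divided by $6K$, where $K=\prod_\ell(n_\ell+1)$. For a latching alarm on $[0,1]$, the optimal value is exactly $1/(K-1)$.

- **Limits of Global Certificates**: A time-invariant stack with a length-independent certificate over the whole input set is a uniform limit of single non-selective layers. It cannot recognize parity, or any language that needs more than a bounded suffix, with a fixed margin.

We also give a version for token retention that does not need time invariance, and a finite-horizon version for equicontinuous families of models.

## 2. Related Work

### 2.1. State Space Models and Their Expressive Limits

Lower bounds for deep SSMs typically use limited precision, circuit complexity, or restrictions on the transition spectrum (Merrill et al., 2024; Sarrof et al., 2024; Grazzi et al., 2025). Our results allow exact real arithmetic and dense transitions. They therefore also apply to models that can represent every finite automaton on discrete tokens.

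The closest impossibility result is due to Chung et al. (2026). They observe that an affine return map fixing a set of symbolic states is the identity on the directions between them, so it cannot correct hidden-state errors in those directions. Lemma 3.1 uses the same elementary fact. Our conclusions concern end-to-end input perturbations and arbitrary depth, and they assume no symbolic states or return maps.

### 2.2. Stability and Fading Memory

Boyd & Chua (1985) showed that fading memory permits approximation for all time by a linear system with a polynomial readout. Their peak-hold operator shows that continuity in the supremum norm is strictly weaker. Theorem 3.3 closes this gap for the stacks considered here.

Contraction and incremental input-to-state stability are known to imply forgetting (Miller & Hardt, 2019; Bainier et al., 2026). For one state-affine system with an affine readout, uniform forgetting is equivalent to exponential stability of a minimal realization (Petreczky et al., 2026). Manjunath (2020) relates the echo state property to continuity in the product topology on input histories. Each of these notions already discounts the past or postulates decay. Our robustness notion does neither.

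### 2.3. Robustness and Lipschitz Functions of Long Sequences

Humphries & Midgley (2026) improve the bound of Cao et al. (2026) for diagonal cells by controlling relative changes of the step size. Their bound holds at every length. Pethick (2026) obtains length-independent Lipschitz constants when gates are capped below one. These are sufficient conditions, and our theorem constrains every possible condition of this kind.

Our proof borrows the coherent idempotent ultrafilters that Gowers (1992) introduced to study Lipschitz functions on $c_0$; see also Todorcevic (2010). Lemma B.4 adapts that construction. In a related direction, Hájek (1998) derives weak continuity properties of functions on $c_0$ from uniform continuity of their derivatives. Here the recurrent structure takes the place of smoothness.

## 3. Main Results

### 3.1. Problem Setup

A *stack* of depth $L\ge1$ has state $x_t=(h^1_t,\dots,h^L_t)$, with $h^\ell_t\in\mathbb R^{n_\ell}$ and $n_\ell\geq1$. From a fixed initial state $x_0$, it evolves by

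$$h^\ell_{t+1}=A_\ell(u_t,h_t^{<\ell})\,h^\ell_t+b_\ell(u_t,h_t^{<\ell}),\tag{1}$$
$$y_t=g(u_t,x_t).\tag{2}$$

Here $u_t\in\mathcal U\subset\mathbb R^m$, the output $y_t$ is a real vector, and $h^{<\ell}=(h^1,\dots,h^{\ell-1})$.

One layer with $b(u)=B(u)u$ is the LPV recursion of Cao et al. (2026), and $A(u)=e^{\Delta(u)A}$ gives the Mamba transition. Residual connections, feedforward blocks, continuous normalizations, and the updated states of lower layers can all be absorbed into $A_\ell,b_\ell,g$. A finite causal convolution is an additional shift-register layer.

A *word* is a finite sequence of tokens from $\mathcal U$. For a nonempty word $w$, let $F(w)$ be the last output on input $w$. Define

$$R_T(\delta)=\sup\Big\{\|F(w)-F(\tilde w)\|:\ |w|=|\tilde w|\le T,\ \max_t\|w_t-\tilde w_t\|\le\delta\Big\},$$

and put $R(\delta)=\sup_TR_T(\delta)$. The *residual sensitivity* is

$$\omega=\lim_{\delta\downarrow0}R(\delta).\tag{3}$$

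We call the stack *uniformly robust* if $\omega=0$. Any length-independent Lipschitz or Hölder certificate implies this property. The *residual memory* is

$$\mu=\lim_{\tau\to\infty}\mu_\tau,\qquad \mu_\tau=\sup_{c,c'}\ \sup_{|w|=\tau}\|F(cw)-F(c'w)\|,\tag{4}$$

where $c,c'$ are arbitrary, possibly empty, words. The sequence $\mu_\tau$ is nonincreasing. The stack has *fading memory* if $\mu=0$.

Linearity in the state enters through the following fact.

**Lemma 3.1** (Affine Ladder). *Let $\eta_0,\dots,\eta_k$ have an affine hull of dimension at most $n$. Suppose that for every $j$ there is an affine map $E_j$ on this hull with $E_j\eta_i=\eta_{\max(i,j)}$ for all $i$. Then $\eta_j\ne\eta_{j+1}$ for at most $n$ indices $j$.*

*Proof.* Let $H_j$ be the affine hull of $\eta_j,\dots,\eta_k$. The map $E_{j+1}$ fixes $H_{j+1}$ pointwise and sends $\eta_j$ to $\eta_{j+1}$. If these two points differ, then $\eta_j\notin H_{j+1}$, so $\dim H_{j+1}<\dim H_j$. This happens at most $n$ times. $\square$

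The nonlinear maps $h\mapsto\max(h,j/k)$ produce arbitrarily long ladders in one dimension. We will show that robust permanent memory always requires arbitrarily long ladders.

### 3.2. Assumptions

**Assumption 3.2** (Bounded Continuous Stack).

(A1) **Connected inputs:** $\mathcal U$ is nonempty, compact, and connected.

(A2) **Continuous maps:** $A_\ell$, $b_\ell$, and $g$ are continuous.

(A3) **Bounded states:** The set of states reachable from $x_0$ is bounded.

(A4) **Time invariance:** Some padding token $z\in\mathcal U$ satisfies $F(zw)=F(w)$ for every nonempty word $w$.

Condition (A1) covers the input ball of Cao et al. (2026), and (A3) is the conclusion of their BIBO theorems. Condition (A4) holds whenever the stack starts at an equilibrium of some token. In their model, $h_0=0$ and $z=0$ suffice. Throughout, we write

$$K=\prod_{\ell=1}^L(n_\ell+1).\tag{5}$$

### 3.3. Main Theorem

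**Theorem 3.3** (Memory Forces Sensitivity).

*(i) Equivalence. Under (A1)–(A4),*

$$\omega\le\mu\le(6K-4)\,\omega.\tag{6}$$

*In particular, the stack is uniformly robust if and only if it has fading memory.*

*(ii) Token Retention. Assume only (A1)–(A3). Suppose that a filler $a$, an event $a'$, and a query $a''$ in $\mathcal U$ satisfy*

$$\|F(a^s\,a'\,a^t\,a'')-F(a^{s+1+t}\,a'')\|\ge\gamma\tag{7}$$

*for all $s,t\ge0$. Then $R(\delta)\ge\gamma/(3K-2)$ for every $\delta>0$.*

*Proof Sketch.* Fix an infinite input history and grade modifications of its remote past into $k$ amplitude levels, adjacent levels being $\delta$ apart. Limits of these modifications form a compact semigroup. It contains idempotents $e_0,\dots,e_k$, where $e_j$ saturates the response to level $j$. Passing from $e_j$ to $e_{j+1}$ changes the output by at most $R(\delta)$. By Lemma 3.1, at most $K-1$ of these steps change anything, however large $k$ is. At the top level the dynamics form a group, where a telescoping product reproduces any modification with a perturbation of size $\delta$. Section B gives the full proof. $\square$

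**Corollary 3.4** (What a Global Certificate Permits). *Under (A1)–(A4), the stack is uniformly robust if and only if $F$ is a limit, uniformly over all words, of single linear time-invariant layers with nilpotent transitions and polynomial readouts.*

*Suppose also that a uniformly robust scalar stack recognizes a language over a finite alphabet $\Sigma\subset\mathcal U$, with $F\ge1$ on members and $F\le0$ on nonmembers. Then there is a $\tau$ such that membership of words of length at least $\tau$ depends only on their last $\tau$ tokens.*

*Proof.* If $\omega=0$, then $\mu_\tau\to0$. Let $[w]_\tau$ consist of the last $\tau$ tokens of $w$, left-padded with $z$ if necessary. Then $\|F(w)-F([w]_\tau)\|\le\mu_\tau$. A shift register stores this window, and the continuous function $F|_{\mathcal U^\tau}$ is a uniform limit of polynomials.

Conversely, a nilpotent layer with a polynomial readout is uniformly robust on $\mathcal U$. A uniform error $\varepsilon$ changes $R(\delta)$ by at most $2\varepsilon$, so uniform limits are robust too. For the last claim, choose $\tau$ with $\mu_\tau<1$. $\square$

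*Remark* 3.5 (Scope). Standard Mamba with softplus step sizes has a positive step-size floor on compact inputs, so $\mu=\omega=0$. Theorem 3.3 says that no redesign within (A1)–(A4) can make $\mu$ positive and keep $\omega=0$. It concerns worst-case robustness over all of $\mathcal U$. It does not exclude local certificates around isolated token embeddings.

## 4. Sharp Width–Depth Laws and Finite Horizons

Theorem 3.3 leaves room for width and depth to reduce the residual sensitivity. We now show that they do so at the permitted rate, and then turn to finite sequences.

### 4.1. Exact Bounds for Monitoring

Let $\mathcal U=[0,1]$. Call a scalar stack an *alarm* if $F\le0$ on all-zero words and $F\ge1$ on every word containing the token $1$. Its values on other words are unrestricted.

**Theorem 4.1** (Exact Width–Depth Law). *Fix $n_1,\dots,n_L$. Among scalar stacks on $[0,1]$ with these state dimensions that satisfy (A2)–(A3),*

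$$\min_{\text{alarms}}\ \omega=\frac1{K-1},\tag{8}$$

$$\inf_{\text{stacks}}\ \sup_w\Big|F(w)-\max_tw_t\Big|=\frac1{2K}.\tag{9}$$

*Both values are unchanged if we also require (A4) and diagonal transitions with entries in $[0,1]$.*

*Proof Sketch.* For the lower bounds, the $k+1$ saturated trajectories in the proof of Theorem 3.3 include at most $K$ distinct ones. For the upper bounds, each layer stores one digit of an approximate running maximum. The gates implement the carries continuously, without reading their own layer. Section C gives the details. $\square$

The optimal alarm constructed there has $\mu=1$. Hence the best constant in the right inequality of (6) lies between $K-1$ and $6K-4$. With $N$ state coordinates in total, the optimal alarm sensitivity is $1/N$ for one layer and $1/(2^N-1)$ for $N$ scalar layers. Dense transitions improve neither value.

### 4.2. Finite-Horizon Consequences

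A model may forget eventually and still imitate permanent memory for a long time. The obstruction persists for such models if their components have a common modulus of continuity.

**Corollary 4.2** (Finite Horizons). *Fix $\mathcal U$ satisfying (A1) and fix the state dimensions. Consider a family of stacks with a common bound on their reachable states, whose maps $A_\ell,b_\ell,g$ are uniformly bounded and equicontinuous on bounded sets. For all $\gamma,\delta>0$ there is a $T$ such that every member satisfying (7), for some tokens and all $s,t\le T$, has*

$$R_T(\delta)\ge\frac{\gamma}{3K}.$$

*Proof.* Otherwise choose a violating member for each $T$. By the Arzelà–Ascoli theorem, a subsequence has locally uniformly convergent maps, convergent initial states, and convergent tokens $a,a',a''$. By induction on length, states and outputs converge along every convergent sequence of words of fixed length. The limit stack satisfies (A1)–(A3), satisfies (7) for all $s,t$, and has $R(\delta)\le\gamma/(3K)$. This contradicts Theorem 3.3(ii). $\square$

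Every member of the family may be strictly contracting. The argument does not give an explicit value of $T$.

## 5. Examples

The following calculations show which features of the setting cause the obstruction. Inputs lie in $[0,1]$ unless stated otherwise, and readouts are extended continuously off the reachable set.

### 5.1. Nonlinear Scans Escape the Bound

The running maximum has $R(\delta)\le\delta$ and $\mu=1$. More generally, the max–min automata of Santos (1968) recognize every regular language robustly. Take a deterministic automaton whose letters $\sigma\in\mathcal U$ are at least $d$ apart, and put $\phi_\sigma(u)=\max(0,1-\|u-\sigma\|/d)$. Starting from the indicator of the initial state, let

$$h_{t+1}(j)=\max_{i\xrightarrow{\sigma}j}\ \min\big(h_t(i),\phi_\sigma(u_t)\big),$$

where an empty maximum is zero. Output the maximum over accepting states. This is exact on words of letters. Since maxima and minima are nonexpansive, induction gives $R(\delta)\le\delta/d$.

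Max–min matrix multiplication is associative, so this recurrence admits a parallel scan. Robustness, state tracking, and parallel evaluation are therefore compatible once the state update is allowed to be non-affine.

### 5.2. Connectedness and Time Invariance

If a compact set $\mathcal U$ is disconnected, it carries a continuous surjection $\chi$ onto $\{0,1\}$. The latch $y_t=h_{t+1}=(1-\chi(u_t))h_t+\chi(u_t)$, with $h_0=0$, satisfies (A2)–(A4) and has $\omega=0$ and $\mu=1$. Thus the equivalence holds for all such stacks precisely when $\mathcal U$ is connected.

Without (A4), a stack can store its first token. From the zero state, set $h^1_{t+1}=1$ and $y_t=h^2_{t+1}=h^1_th^2_t+(1-h^1_t)u_t$. Then $y_t=u_0$, so again $\omega=0$ and $\mu=1$. This is why (7) lets the event occur at every position.

### 5.3. The Norm and the Forgetting Rate

For $1\le r<\infty$, the scan $h_{t+1}=e^{-u_t^r}h_t$ with $h_0=1$ computes $\min(1,\|w\|_r)$ through a continuous readout. It never forgets and is $1$-Lipschitz in $\ell^r$. The supremum norm therefore cannot be replaced by any $\ell^r$ norm.

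Finally, take $h_{t+1}=(h_t+e^{\beta u_t})/2$, $h_0=1$, and $y_t=\beta^{-1}\log h_{t+1}$ for $\beta>0$. Then $R(\delta)\le\delta$, while comparing $10^\tau$ with $0^\tau$ gives $\mu_\tau\ge1-(\tau+1)(\log2)/\beta$. No forgetting time can be bounded in terms of $K$ and the end-to-end Lipschitz constant alone.

## 6. Conclusion

For continuous, bounded, time-invariant selective stacks on compact connected input sets, robustness at all lengths and fading memory are the same property. When memory persists, width and depth reduce the unavoidable sensitivity at the sharp order $1/\prod_\ell(n_\ell+1)$, but cannot remove it. Within these assumptions, a design that needs both properties must use a non-affine state update, such as a max–min scan. It remains open to find the exact constant in (6), to make Corollary 4.2 effective, and to treat unbounded states such as those of ungated linear attention.

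## Impact Statement

This work is theoretical. It may help designers of safety monitors recognize when a global robustness requirement conflicts with a memory requirement.

## A. Supplementary Table

*Table 1.* Symbols used in the proofs.

| Symbol | Meaning |
|---|---|
| $f(u,x)$ | Joint state update (1) |
| $\mathcal X$ | Closure of the reachable states |
| $F_x(w)$ | Last output on $w$ from initial state $x$ |
| $\pi$, $\Omega_\pi$ | Input history and its trajectories in $\mathcal X$ |
| $G(\xi)$ | Output of the trajectory $\xi$ at time zero |
| $S$, $S_j$ | Limits of remote edits, and those of level at most $j$ |
| $D$ | Lowering of every edit level by one |
| $e_j$ | Minimal idempotent at level $j$ |

## B. Proof of Theorem 3.3

We assume (A1)–(A3) throughout and mention (A4) when it is used. The set $\mathcal X$ is compact, and continuity gives $f(\mathcal U\times\mathcal X)\subset\mathcal X$. If two words of equal length differ by at most $\delta$ at each position, then

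$$\|F_x(w)-F_x(\tilde w)\|\le R(\delta)\qquad(x\in\mathcal X).\tag{10}$$

For reachable $x$ this follows by adding a common prefix, and it extends to $\mathcal X$ by continuity.

**Histories.** A *history* is a sequence $\pi=(\pi_t)_{t\le0}$ in $\mathcal U$. Define

$$\Omega_\pi=\{\xi\in\mathcal X^{\mathbb Z_{\le0}}:\ \xi_{t+1}=f(\pi_t,\xi_t)\text{ for }t<0\},\qquad G(\xi)=g(\pi_0,\xi_0).$$

We use the product topology. The space $\mathcal X^{\mathbb Z_{\le0}}$ is compact, and $G$ is continuous on all of it.

A *modification* $\pi'$ differs from $\pi$ at finitely many negative times. For $\xi\in\Omega_\pi$, let $\xi[\pi']$ be the unique trajectory driven by $\pi'$ that agrees with $\xi$ at all sufficiently early times.

**Lemma B.1** (Limits of finite runs). *Let $w_j$ be words with $|w_j|\to\infty$, placed so that they end at time zero. Along a subsequence, their tokens converge at each time to a history $\pi$, their states converge to some $\xi\in\Omega_\pi$, and $F(w_j)\to G(\xi)$. If the words are suffixes $\pi_{[-N_j,0]}$ of a given history, then along this subsequence every modification satisfies*

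$$G(\xi[\pi'])=\lim_jF(\pi'_{[-N_j,0]}).\tag{11}$$

*Proof.* The first claim follows from compactness, a diagonal argument, and continuity. For (11), fix a time $s$ before all modified positions. The states at time $s$ converge to $\xi_s$, and the finitely many remaining updates are continuous. $\square$

**Edits.** Fix $\pi$ and $\delta>0$. There is a $k\geq1$ such that every pair $a,b\in\mathcal U$ is joined by a chain

$$a=\theta_0(a,b),\ \theta_1(a,b),\ \dots,\ \theta_k(a,b)=b$$

in $\mathcal U$ with steps of size at most $\delta$. Indeed, cover $\mathcal U$ by finitely many nonempty relatively open sets of diameter at most $\delta$. Their intersection graph is connected, and shorter chains can be padded by repetition. Fix one chain for each pair; no continuity of this choice is needed.

An *edit* $v$ is a finite set of triples $(t,j,b)$ with distinct times $t<0$, levels $j\in\{1,\dots,k\}$, and targets $b\in\mathcal U$. It defines the modification $\pi^v$ that replaces $\pi_t$ by $\theta_j(\pi_t,b)$ for each triple. We write $\xi[v]$ for $\xi[\pi^v]$.

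Let $Dv$ be obtained by lowering every level by one and deleting triples that reach level zero. Then $\pi^v$ and $\pi^{Dv}$ differ by at most $\delta$ at each time.

**The semigroup.** Let $V_n$ be the set of edits whose times are all less than $-n$. Let $S$ be the set of ultrafilters on the discrete set of edits that contain every $V_n$. This is a compact Hausdorff space in the Stone topology. Define $pq$ by

$$\lim_{v\to pq}\varphi(v)=\lim_{v_2\to q}\ \lim_{v_1\to p}\varphi(v_1\cup v_2)\tag{12}$$

for every function $\varphi$ into a compact Hausdorff space. For fixed $v_2$, $p$-almost every $v_1$ lies entirely before $v_2$, so the union is an edit. Such unions preserve each $V_n$, and hence $pq\in S$.

Both bracketings of a triple product give the same iterated limit, so the product is associative. The principal ultrafilter at the empty edit is an identity $1$. The map $q\mapsto pq$ is continuous, because $B\in pq$ means that $q$ contains the fixed set $\{v_2:v_1\cup v_2\in B\text{ for }p\text{-almost all }v_1\}$.

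Push-forward by $D$ is a continuous homomorphism of $S$, since $D$ commutes with unions. Moreover, $D^kp=1$ for all $p$. Let $S_j$ be the closed subsemigroup concentrated on edits with all levels at most $j$. Then

$$S_0=\{1\},\qquad S_k=S,\qquad DS_j=S_{j-1}\quad(j\ge1).$$

Surjectivity in the last identity follows by raising every level by one.

We use three standard facts (Hindman & Strauss, 2012, Chapters 1–2). Order idempotents by $e\le e'$ if $ee'=e'e=e$. In any nonempty compact Hausdorff semigroup $H$ in which all maps $q\mapsto pq$ are continuous:

1. There is an idempotent.
2. Every idempotent lies above a minimal idempotent.
3. If $e$ is a minimal idempotent, then $eHe$ is a group with identity $e$.

**Lemma B.2** (Action on trajectories). *The formula $\xi p=\lim_{v\to p}\xi[v]$ defines an action of $S$ on $\Omega_\pi$, with $\xi1=\xi$ and $\xi(pq)=(\xi p)q$.*

*Suppose $\zeta,\zeta_1,\dots,\zeta_r\in\Omega_\pi$ have identical trajectories in the layers below $\ell$. If $\zeta^\ell=\sum_i\alpha_i\zeta_i^\ell$ with $\sum_i\alpha_i=1$, then $(\zeta p)^\ell=\sum_i\alpha_i(\zeta_ip)^\ell$.*

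*Proof.* For fixed $t$, $p$-almost every edit leaves $\pi_t$ unchanged. Passing to the limit in the state equation gives $\xi p\in\Omega_\pi$.

Fix an edit $v_2$ and a time $t$, and choose $s\leq t$ before all times of $v_2$. If $v_1$ lies before $s$, then $\xi[v_1\cup v_2]_t$ is a continuous function of $\xi[v_1]_s$, and this function does not depend on $v_1$. Therefore

$$\lim_{v_1\to p}\xi[v_1\cup v_2]=(\xi p)[v_2].$$

Taking the limit over $v_2\to q$ proves the action law.

For the last claim, apply one edit to all the trajectories. Their lower layers still agree, by the triangular form of (1). Their $\ell$-th layers therefore obey the same affine recurrence. The stated relation holds at early times, so it holds at all times. It is preserved in the limit. $\square$

**Lemma B.3** (Simultaneous lowering). *If $q_i\in\{p_i,Dp_i\}$ for $i=1,\dots,r$, then every $\xi\in\Omega_\pi$ satisfies*

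$$\|G(\xi p_1\cdots p_r)-G(\xi q_1\cdots q_r)\|\le R(\delta).$$

*Proof.* By (12), the two outputs are iterated limits, over the same ultrafilters $p_i$, of $G(\xi[\bigcup_iv_i])$ and $G(\xi[\bigcup_iv'_i])$. Here $v_i'$ is $v_i$ or $Dv_i$, according to the choice of $q_i$. The edits $v_i$ occupy disjoint times, so the two inputs differ by at most $\delta$ everywhere. Their trajectories share a state in $\mathcal X$ before all edited times. Apply (10) and take the limits. $\square$

The bound in Lemma B.3 does not depend on the number of factors $r$.

**Lemma B.4** (Coherent idempotents, after Gowers). *There are minimal idempotents $e_j$ of $S_j$ such that*

$$1=e_0\ge e_1\ge\dots\ge e_k,\qquad De_j=e_{j-1}\quad(j\geq1).$$

*Proof.* Suppose $e=e_{j-1}$ has been chosen. Then $e\le De$, including when $j=1$. The set $Q=\{q\in S_j:Dq=e\}$ is a nonempty compact semigroup. Since $e\le De$, it contains $eQ$ and $Qe$.

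The set $eQ$ is a subsemigroup, and it is compact because $q\mapsto eq$ is continuous. Choose an idempotent $c\in eQ$, so that $ec=c$. Put $c'=ce\in Q$. Then

$$c'c'=c(ec)e=c',\qquad ec'=c'e=c'.$$

Choose a minimal idempotent $e_j$ of $S_j$ with $e_j\le c'\le e$. Its image $De_j$ is an idempotent of $S_{j-1}$ below $Dc'=e$. Minimality of $e$ gives $De_j=e$. $\square$

**Lemma B.5** (Ladder bound for a stack). *For every $\xi\in\Omega_\pi$, the sequence $\xi e_0,\dots,\xi e_k$ changes value at most $K-1$ times. Consequently, for every $q\in S$,*

$$\|G(\xi q)-G(\xi e_kq)\|\le(K-1)R(\delta).\tag{13}$$

*Proof.* Put $\eta_j=\xi e_j$, so that $\eta_ie_j=\eta_{\max(i,j)}$. We show by induction on $\ell$ that $\{0,\dots,k\}$ splits into at most $\prod_{i\le\ell}(n_i+1)$ intervals, on each of which the first $\ell$ layers of $\eta_j$ do not depend on $j$. The case $\ell=0$ is trivial.

Let $I$ be an interval on which the layers below $\ell$ agree. The sequences $\eta_j^\ell$, $j\in I$, solve one affine recurrence in $\mathbb R^{n_\ell}$. Let $W$ be the finite-dimensional space spanned by their differences, and let $W_t$ consist of its elements that vanish at time $t$. Elements of $W$ solve the homogeneous recurrence, so $W_{t-1}\subset W_t$. These subspaces have zero intersection, so one of them is zero. Evaluation at that time is injective, which gives $\dim W\le n_\ell$.

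For $j\in I$, Lemma B.2 shows that the assignment $\eta_i^\ell\mapsto(\eta_ie_j)^\ell=\eta^\ell_{\max(i,j)}$, $i\in I$, is well defined and preserves affine combinations. It thus extends to an affine map of the hull. By Lemma 3.1, the interval $I$ splits into at most $n_\ell+1$ intervals on which layer $\ell$ also agrees. This completes the induction.

Finally, telescope the difference in (13) through the values $G(\xi e_jq)$. At most $K-1$ terms are nonzero. Each has norm at most $R(\delta)$ by Lemmas B.3 and B.4. $\square$

**Lemma B.6** (Group telescoping). *Let $e=e_k$. For all $p\in S$ and $\xi\in\Omega_\pi$,*

$$\|G(\xi epe)-G(\xi e)\|\le R(\delta).$$

*Proof.* For $0\le j\le k$, put $a_j=e(D^jp)e$, and let $b_j$ be its inverse in the group $eSe$. Since $a_k=b_k=e$,

$$(a_0b_1)(a_1b_2)\cdots(a_{k-1}b_k)=epe,$$
$$(a_1b_1)(a_2b_2)\cdots(a_kb_k)=e.$$

The second product arises from the first by applying $D$ to the middle factor of each $a_j$, while leaving all factors $e$ and $b_j$ unchanged. Lemma B.3 gives the claim. $\square$

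**Lemma B.7** (Influence of the remote past). *For every history $\pi$, every $\xi\in\Omega_\pi$, and every $\varepsilon>0$, there is an $n$ such that all modifications $\pi'$ confined to times less than $-n$ satisfy*

$$\|G(\xi[\pi'])-G(\xi)\|\le(3K-2)\omega+\varepsilon.$$

*Proof.* Choose $\delta>0$ with $(3K-2)R(\delta)<(3K-2)\omega+\varepsilon$, and construct $S$ and $e=e_k$ as above. For $p\in S$, consider the five outputs

$$G(\xi p),\quad G(\xi ep),\quad G(\xi epe),\quad G(\xi e),\quad G(\xi).$$

The first, second, and fourth consecutive gaps are at most $(K-1)R(\delta)$. This follows from (13), applied to the pairs $(\xi,p)$, $(\xi ep,1)$, and $(\xi,1)$. The third gap is at most $R(\delta)$ by Lemma B.6. Hence

$$\|G(\xi p)-G(\xi)\|\le(3K-2)R(\delta).\tag{14}$$

Every modification is represented by an edit whose levels all equal $k$. If the lemma failed, there would be a violating edit $v_n\in V_n$ for every $n$. The image of a nonprincipal ultrafilter on $\mathbb N$ under $n\mapsto v_n$ would belong to $S$ and violate (14). $\square$

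**Lemma B.8** (Padding resets the output). *Assume also (A4). For every nonempty word $w$ and every $\varepsilon>0$, there is an $N$ such that*

$$\|F_x(z^Nw)-F(w)\|\le(3K-2)\omega+\varepsilon\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Take $\pi=\cdots zzz\,w$, and choose $\xi$ satisfying (11). By (A4), $G(\xi)=F(w)$. For any word $c$, the modification $\pi'=\cdots zzz\,c\,z^Nw$ similarly has $G(\xi[\pi'])=F(cz^Nw)$. Lemma B.7 gives an $N$ that works for all $c$. This proves the bound for reachable $x$, and continuity extends it to $\mathcal X$. $\square$

**Proof of Theorem 3.3.** We first show $\omega\le\mu$. Fix $\tau$, and split two $\delta$-close words of equal length at least $\tau$ as $cd$ and $\tilde c\tilde d$, with $|d|=|\tilde d|=\tau$. Then

$$\|F(cd)-F(\tilde c\tilde d)\|\le\mu_\tau+\sup_{x\in\mathcal X}\|F_x(d)-F_x(\tilde d)\|.$$

The last term tends to zero uniformly with $\delta$, by compactness of $\mathcal X\times\mathcal U^\tau$. Uniform continuity also handles words shorter than $\tau$. Thus $\omega\le\mu_\tau$ for every $\tau$.

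For the other inequality, put $C=3K-2$. Choose words $w_j,w_j'$ that share their last $j$ tokens and satisfy $\|F(w_j)-F(w_j')\|\to\mu$. Applying Lemma B.1 twice gives one history $\pi$ and trajectories $\xi,\xi'\in\Omega_\pi$ with

$$\|G(\xi)-G(\xi')\|=\mu.$$

Fix $\varepsilon>0$, take $n$ from Lemma B.7 for $\xi$, and put $d=\pi_{[-n,0]}$. Reachable states approximate $\xi'_{-n}$, so some word $c$ satisfies $\|F(cd)-G(\xi')\|\le\varepsilon$. Take $N$ from Lemma B.8 for the word $cd$.

Form $\pi'$ by overwriting the $N+|c|$ tokens immediately before time $-n$ with $z^Nc$. Then $G(\xi[\pi'])=F_x(z^Ncd)$ for $x=\xi_{-n-N-|c|}$. Therefore

$$\begin{aligned}
\mu&\le\|G(\xi)-G(\xi[\pi'])\|+\|F_x(z^Ncd)-F(cd)\|+\|F(cd)-G(\xi')\|\\
&\le(C\omega+\varepsilon)+(C\omega+\varepsilon)+\varepsilon.
\end{aligned}$$

Letting $\varepsilon\downarrow0$ proves (i).

For (ii), take $\pi=\cdots aaa\,a''$ and choose $\xi$ satisfying (11). By (7) and (11), replacing any one filler by $a'$ changes the output by at least $\gamma$, however remote that filler is. Lemma B.7 gives $\gamma\le C\omega\le CR(\delta)$ for every $\delta>0$. $\square$

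## C. Proof of Theorem 4.1

Throughout this section, $\mathcal U=[0,1]$.

**Lemma C.1** (Idempotents attain their levels). *Take the zero history, $\delta=1/k$, and the chains $\theta_j(a,b)=a+j(b-a)/k$. For $0\le j\le k$, $e_j$-almost every edit $v$ satisfies $\max_t\pi^v_t=j/k$.*

*Proof.* The case $j=0$ is immediate, and $e_j\in S_j$ gives the upper bound. For $j\ge1$, let $p\in S_j$ be a limit of the one-token edits $\{(-n,j,1)\}$ along a nonprincipal ultrafilter. Since $e_jpe_j$ is invertible in $e_jS_je_j$, we can write $e_j=e_jpq$ with $q\in S_j$. By (12), $e_j$-almost every edit contains a triple $(t,j,1)$. $\square$

**Lemma C.2** (A continuous counter). *For every continuous $\lambda:[0,1]\to[0,K-1]$ with $\lambda(0)=0$, there is a stack with the given state dimensions, satisfying (A2)–(A3), with diagonal transitions in $[0,1]$. Its initial state is fixed by the token $0$, and a linear function $m_t$ of its state satisfies*

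$$\Lambda_t\le m_{t+1}\le\lceil\Lambda_t\rceil,\qquad\Lambda_t=\max_{s\le t}\lambda(u_s).\tag{15}$$

*Proof.* We define a scalar nonlinear recurrence and then realize it exactly in the form (1).

*The scalar recurrence.* For $r,m\in[0,K-1]$, set

$$M(r,m)=\begin{cases}c-(c-r)(c-m),& r,m\in[c-1,c]\text{ for an integer }c,\\ \max(r,m),&\text{otherwise.}\end{cases}$$

The first formula equals $\max(r,m)$ when either argument is an integer. Thus $M$ is well defined and continuous, and

$$\max(r,m)\le M(r,m)\le\lceil\max(r,m)\rceil.$$

The recurrence $m_{t+1}=M(\lambda(u_t),m_t)$ with $m_0=0$ therefore satisfies (15).

For real $c$, put $\rho_c(r)=\min(1,\max(0,r-c+1))$. For integer $c$,

$$1-\rho_c(M(r,m))=(1-\rho_c(r))(1-\rho_c(m)).\tag{16}$$

This is the definition of $M$ if both arguments lie in $[c-1,c]$. Both sides vanish if one argument is at least $c$, and both equal one if both arguments are at most $c-1$. In the remaining case, $M$ is the larger argument and the smaller contributes a factor of one.

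*The encoding.* Put $P_\ell=\prod_{i>\ell}(n_i+1)$, so that $P_0=K$ and $P_L=1$. Each integer $c\in[0,K-1]$ has a unique expansion $c=\sum_\ell d_\ell(c)P_\ell$ with digits $d_\ell(c)\in\{0,\dots,n_\ell\}$. Define

$$\Gamma^\ell_i(c)=\mathbf 1\{d_\ell(c)\ge i\},\qquad1\le i\le n_\ell,$$

and interpolate $\Gamma$ linearly between consecutive integers. Let

$$s_\ell(h^{<\ell})=\sum_{j<\ell}P_j\sum_i h^j_i.$$

At integers, $s_\ell(\Gamma^{<\ell}(c))=P_{\ell-1}\lfloor c/P_{\ell-1}\rfloor$. In particular, $s_{L+1}(\Gamma(m))=m$ for all real $m\in[0,K-1]$.

Call the intervals $[jP_{\ell-1},(j+1)P_{\ell-1}-1]$ the *blocks* of layer $\ell$. The function $s_\ell\circ\Gamma^{<\ell}$ is constant on each block and strictly increasing between blocks. Hence $\Gamma^{<\ell}(m)=\Gamma^{<\ell}(m')$ implies that $m=m'$ or that both lie in one block.

*The gates.* For coordinate $i$ of layer $\ell$, define

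$$a(r,h^{<\ell})=1-\rho_{s_\ell(h^{<\ell})+iP_\ell}(r)\in[0,1].$$

To move this coordinate from $\Gamma^\ell_i(m)$ to $\Gamma^\ell_i(M(r,m))$, the injection must equal

$$\beta(r,m)=\Gamma^\ell_i(M(r,m))-a(r,\Gamma^{<\ell}(m))\,\Gamma^\ell_i(m).$$

We check that $\beta(r,\cdot)$ is constant on each block $J$. The integer $c=\min J+iP_\ell$ lies in $J$. On this block, $\Gamma^\ell_i=\rho_c$ and $a=1-\rho_c(r)$.

- If $r\le\max J$, then $M(r,m)\in J$, and (16) gives $\beta(r,m)=\rho_c(r)$.
- If $r>\max J$, then $a=0$ and $M(r,m)=r$, so $\beta(r,m)=\Gamma^\ell_i(r)$.

Thus the continuous function $\beta$ is constant on the fibers of $(r,m)\mapsto(r,\Gamma^{<\ell}(m))$. This map has compact domain, so it is a quotient map onto its compact image. Consequently $\beta(r,m)=b(r,\Gamma^{<\ell}(m))$ for a continuous $b$, which extends to the whole space by Tietze's theorem.

Use these gates and injections with $r=\lambda(u_t)$, starting from $x_0=\Gamma(0)$. Induction gives $x_t=\Gamma(m_t)$. All state coordinates lie in $[0,1]$, and $m_t=s_{L+1}(x_t)$. Since $M(0,0)=0$, the token $0$ fixes $x_0$. $\square$

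**Proof of Theorem 4.1.** *Lower bounds.* Use the setting of Lemma C.1 and choose $\xi$ satisfying (11). For an alarm, $G(\xi)\le0$ and $G(\xi e_k)\ge1$. Inequality (13) gives

$$1\le(K-1)R(1/k).$$

Letting $k\to\infty$ yields $\omega\ge1/(K-1)$.

If $F$ approximates the running maximum within $\varepsilon$, then (11) and Lemma C.1 give $|G(\xi e_j)-j/k|\le\varepsilon$ for every $j$. By Lemma B.5, these outputs take at most $K$ values. Each value is within $\varepsilon$ of at most $2\varepsilon k+1$ grid points, so

$$k+1\le K(2\varepsilon k+1).$$

Letting $k\to\infty$ yields $\varepsilon\ge1/(2K)$.

*Upper bounds.* We use Lemma C.2 with readouts that depend on $m_{t+1}$, which is a continuous function of $(u_t,x_t)$. These stacks satisfy (A4) with $z=0$.

For (8), take $\lambda(u)=(K-1)u$ and $y_t=m_{t+1}/(K-1)$. By (15), this is an alarm with values in $[0,1]$, and

$$0\le F(w)-\max_tw_t\le\frac1{K-1}.$$

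Hence $R(\delta)\le\delta+1/(K-1)$, which proves (8).

For (9), fix $0<\varepsilon<1/(2K)$. Choose a continuous nondecreasing $\lambda$ with values in $[0,K-1]$ that equals $c$ on $[c/K+\varepsilon,(c+1)/K-\varepsilon]$ for $c=0,\dots,K-1$. Set $y_t=(m_{t+1}+\tfrac12)/K$.

If the running maximum is within $\varepsilon$ of an interior breakpoint $c/K$, then (15) gives $m_{t+1}\in[c-1,c]$. Otherwise it lies in a bin $[c/K,(c+1)/K]$ with $m_{t+1}=c$. In both cases the error is at most $1/(2K)+\varepsilon$. Letting $\varepsilon\downarrow0$ proves (9). $\square$
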